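# A short proof of strong convergence of an inertial viscosity algorithm for the split null fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asghar and Abbas stated that their inertial viscosity algorithm converges strongly to a solution of the split null fixed point problem in real Hilbert spaces. Their statement allows arbitrary averaging weights in $(0,1)$, and in that generality it is false. We give a short proof of the stated conclusion when the solution set is nonempty and the viscosity weights $\kappa_n$ satisfy $\kappa_n=o(1-\theta_n)$ and $\kappa_n=o(\eta_n(1-\eta_n))$, where $\theta_n$ and $\eta_n$ are two of the averaging weights. These conditions hold whenever $\theta_n$ and $\eta_n$ stay away from $0$ and $1$. The proof uses one inequality for the distance to the limit, along one set of indices. It needs no preliminary boundedness argument, no lemma on recursive inequalities, and no division into cases. Examples on the real line show that neither $o$ can be replaced by $O$.

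**Keywords:** split null fixed point; inertial viscosity algorithm; self-adaptive step size; strong convergence

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K15

## 1. Introduction and preliminaries

The Picard iterates of a nonexpansive mapping need not converge, even when fixed points exist. Halpern [1] obtained norm convergence by averaging each iterate with a fixed vector, and Moudafi [2] replaced that vector by the value of a contraction. Such viscosity methods are now widely used for problems with several simultaneous constraints.

Throughout, $\mathcal Z_1$ and $\mathcal Z_2$ are real Hilbert spaces and $L:\mathcal Z_1\to\mathcal Z_2$ is bounded and linear, with adjoint $L^*$. Let $P_i$ be a maximal monotone operator on $\mathcal Z_i$, and let $S$ be a nonexpansive self-mapping of a nonempty closed convex set $\mathcal Y_1\subset\mathcal Z_1$, with fixed point set $\mathcal F(S)$. The split null fixed point problem (SNFPP) asks for a point of

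$$\Pi=\{g\in\mathcal F(S):\ 0\in P_1g,\ \ 0\in P_2Lg\}.$$

Byrne et al. [3] studied the problem without $S$, and Kazmi and Rizvi [4] treated the fixed point constraint by a viscosity method. Step sizes that do not require $\|L\|$ were developed by López et al. [5] and Tang [6]. Asghar and Abbas [7] combined such a step size with an inertial term and a multistep iteration of $S$. Their main result, [7, Theorem 2.1], asserts strong convergence of the resulting method, which is Algorithm 1 below.

That statement needs a correction. It requires only that the weights $\theta_n,\eta_n,\omega_n,\beta_n$ lie in $(0,1)$, and Section 4 gives counterexamples in this generality. The argument in [7] tacitly uses more. Its step (2.29) needs $\liminf\theta_n(1-\theta_n)>0$, and its estimate (2.15) controls the residual of $S$ only under the corresponding bound for $\eta_n$. We assume $\Pi\neq\emptyset$ and the weaker condition

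$$\frac{\kappa_n}{1-\theta_n}\to0,\qquad \frac{\kappa_n}{\eta_n(1-\eta_n)}\to0, \tag{1.1}$$

where $\kappa_n$ is the viscosity weight. We keep the other hypotheses of [7] and prove the same conclusion.

The shortest proofs that we know for methods of this type have three stages:

1. The iterates are shown to be bounded.
2. Recursive estimates are derived for the squared distance to the limit.
3. Two cases are treated. An eventually decreasing distance is handled by Xu's lemma [8], and the other case by Maingé's selection of indices of increase [9].

The third stage is often contained in a lemma of Saejung and Yotkaew [10], as in [7], or in one of He and Yang [11]. See Aoyama and Kohsaka [12] for a general theorem, Tan et al. [13] for an inertial method, and Sulaver [14, Theorem 4.3] for a recent proof with all three stages written out.

We work with the distance $r_n$ itself and with the indices at which

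$$r_{n+1}\ge r_n-\varepsilon\kappa_n .$$

For $\varepsilon=0$ this is essentially Maingé's selection, and the idea of returning to the last such index is his. For $\varepsilon>0$ there are always infinitely many such indices, so the monotone case disappears, and Xu's lemma with it. Along these indices a single inequality gives boundedness, the decay of the residuals, and the bound on $r_{n+1}$. The estimate for the adaptive step is the usual one from [5, 6]. Hypotheses that compare the viscosity weight with another vanishing parameter also have precedents; see [15, 16].

We use only textbook facts [17]. We write $\rightharpoonup$ for weak convergence and recall that bounded sequences have weakly convergent subsequences. For $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{1.2}$$

If $P$ is maximal monotone and $\chi>0$, the resolvent $J=(I+\chi P)^{-1}$ is everywhere defined and nonexpansive, and its fixed points are the zeros of $P$. For such a point $z$, monotonicity gives $\langle x-Jx,Jx-z\rangle\ge0$. Hence

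$$\|x-Jx\|^2\le\langle x-Jx,x-z\rangle,\qquad \|Jx-z\|^2\le\|x-z\|^2-\|x-Jx\|^2. \tag{1.3}$$

A nonexpansive mapping $T$ on a Hilbert space has a closed convex fixed point set, and it satisfies Browder's demiclosedness principle:

$$x_n\rightharpoonup x\ \text{ and }\ x_n-Tx_n\to0\quad\Longrightarrow\quad Tx=x. \tag{1.4}$$

Indeed, $\|x-Tx\|^2=\|x_n-Tx\|^2-\|x_n-x\|^2-2\langle x_n-x,x-Tx\rangle$, and the right side has upper limit at most $0$ because $\|x_n-Tx\|\le\|x_n-x\|+\|x_n-Tx_n\|$.

## 2. Convergence analysis

We first fix the setting and recall the algorithm.

**Assumption 2.1.** The operators $L,P_1,P_2,S$ are as in Section 1, $\Pi\ne\emptyset$, and $\phi:\mathcal Z_1\to\mathcal Z_1$ is a $\mu$-contraction with $0\le\mu<1$.

The algorithm may evaluate $S$ outside $\mathcal Y_1$. We therefore extend $S$ to $\mathcal Z_1$ as $S\circ P_{\mathcal Y_1}$, where $P_{\mathcal Y_1}$ is the metric projection. The extension is nonexpansive and has the same fixed points. It does not change the iterates when they were already defined.

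For fixed $\chi_1,\chi_2>0$, put $J_i=(I+\chi_iP_i)^{-1}$ and

$$h(g)=\tfrac12\|(I-J_2)Lg\|^2,\qquad G(g)=L^*(I-J_2)Lg,\qquad H(g)=(I-J_1)g .$$

**Algorithm 1** ([7, Algorithm 6]). Choose $g_0,g_1\in\mathcal Z_1$. For $n\ge1$, let $\delta_n=\min\{\delta,k_n/\|g_n-g_{n-1}\|\}$, with $\delta_n=\delta$ if $g_n=g_{n-1}$, and put

$$a_n=g_n+\delta_n(g_n-g_{n-1}),\qquad h_n=h(a_n),\qquad N_n=\|G(a_n)\|^2+\|H(a_n)\|^2 .$$

Let $\gamma_n=\varrho_nh_n/N_n$, with $\gamma_n=0$ if $N_n=0$, and compute

$$
\begin{aligned}
v_n&=a_n-\gamma_nG(a_n), & b_n&=J_1v_n,\\
c_n&=\theta_na_n+(1-\theta_n)b_n, & d_n&=(1-\eta_n)c_n+\eta_nSc_n,\\
e_n&=S\big((1-\omega_n)d_n+\omega_nSd_n\big), & f_n&=S\big((1-\beta_n)Sd_n+\beta_nSe_n\big),\\
y_n&=Sf_n, & g_{n+1}&=\kappa_n\phi(g_n)+(1-\kappa_n)y_n .
\end{aligned}
$$

The parameters satisfy:

- (i) $\kappa_n\in(0,1)$, $\kappa_n\to0$ and $\sum_n\kappa_n=\infty$;
- (ii) $\theta_n,\eta_n,\omega_n,\beta_n\in(0,1)$;
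- (iii) $\delta>0$, $k_n\ge0$ and $k_n/\kappa_n\to0$;
- (iv) $0<\varrho_n<4$ and $\inf_n\varrho_n(4-\varrho_n)>0$.

**Remark 2.1.** The inertial step enters the proof only through $\|a_n-g_n\|\le k_n$.

The set $\Pi$ is closed and convex, so the contraction $P_\Pi\circ\phi$ has a unique fixed point $p$. With $w=\phi(p)-p$, the characterization of the projection gives

$$\langle w,q-p\rangle\le0\qquad(q\in\Pi). \tag{2.1}$$

**Theorem 2.1.** *Suppose that Assumption 2.1, conditions (i)–(iv) and (1.1) hold. Then the sequence $\{g_n\}$ of Algorithm 1 converges strongly to the fixed point $p$ of $P_\Pi\circ\phi$.*

Two lemmas describe the passage from $a_n$ to $y_n$. Put

$$\Delta_n=\|a_n-p\|-\|y_n-p\|,$$

$$D_n=(1-\theta_n)\Big[(4-\varrho_n)\gamma_nh_n+\|v_n-b_n\|^2\Big]+\eta_n(1-\eta_n)\|c_n-Sc_n\|^2\ \ge 0 .$$

**Lemma 2.1.** *Under Assumption 2.1 and (i)–(iv), for every $n$,*

$$\|y_n-p\|^2\le\|a_n-p\|^2-D_n\qquad\text{and}\qquad\|y_n-c_n\|\le6\|c_n-Sc_n\| .$$

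*In particular, $\Delta_n\ge0$.*

*Proof.* The first inequality of (1.3), applied to $J_2$ at $La_n$ and $Lp$, gives $2h_n\le\langle G(a_n),a_n-p\rangle$. Thus $N_n=0$ forces $h_n=0$, and for every $n$ we have

$$\gamma_nN_n=\varrho_nh_n,\qquad \|v_n-a_n\|^2\le\gamma_n^2N_n=\varrho_n\gamma_nh_n. \tag{2.2}$$

Expanding the square for $v_n$, using (1.3) for $b_n$, and using (1.2) for $c_n$ and $d_n$, we get

$$
\begin{aligned}
\|v_n-p\|^2&\le\|a_n-p\|^2-(4-\varrho_n)\gamma_nh_n,\\
\|b_n-p\|^2&\le\|v_n-p\|^2-\|v_n-b_n\|^2,\\
\|c_n-p\|^2&\le\theta_n\|a_n-p\|^2+(1-\theta_n)\|b_n-p\|^2,\\
\|d_n-p\|^2&\le\|c_n-p\|^2-\eta_n(1-\eta_n)\|c_n-Sc_n\|^2 .
\end{aligned}
$$

Together these give $\|d_n-p\|^2\le\|a_n-p\|^2-D_n$.

Now take any $z\in\mathcal Z_1$ and put $s=\|Sz-z\|$. Since $\|Sx-z\|\le\|x-z\|+s$, applying $S$ increases the distance to $z$ by at most $s$. Convex combinations stay in any ball about $z$ that contains their terms. Hence $e_n$, $f_n$ and $y_n$ lie within $\|d_n-z\|+2s$, $\|d_n-z\|+4s$ and $\|d_n-z\|+5s$ of $z$, respectively. Taking $z=p$, where $s=0$, proves the first claim. Taking $z=c_n$, where $\|d_n-z\|\le s$, proves the second. $\square$

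**Lemma 2.2.** *Assume the hypotheses of Theorem 2.1. Let $K$ be an infinite set of indices on which $a_n$ and $\Delta_n/\kappa_n$ are bounded. Then every weak cluster point of $\{y_n\}_{n\in K}$ lies in $\Pi$.*

*Proof.* All limits are taken along $K$. By Lemma 2.1, $D_n\le2\|a_n-p\|\Delta_n=O(\kappa_n)$. By (iv), both $\varrho_n$ and $4-\varrho_n$ are bounded away from $0$. So (1.1) yields

$$\gamma_nh_n\to0,\qquad v_n-J_1v_n\to0,\qquad c_n-Sc_n\to0 .$$

The numbers $N_n$ are bounded on $K$, because $G$ and $H$ are Lipschitz. Therefore (2.2) gives $v_n-a_n\to0$ and $\varrho_nh_n^2=N_n\gamma_nh_n\to0$. The latter means that $La_n-J_2La_n\to0$.

It follows that $b_n-a_n\to0$, hence $c_n-a_n\to0$, and Lemma 2.1 gives $y_n-c_n\to0$. If $y_n\rightharpoonup q$ along a subsequence, then $v_n\rightharpoonup q$, $c_n\rightharpoonup q$ and $La_n\rightharpoonup Lq$ along it. By (1.4), $J_1q=q$, $Sq=q$ and $J_2Lq=Lq$. $\square$

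*Proof of Theorem 2.1.* Put $r_n=\|g_n-p\|$ and $\sigma=1-\mu$. Let $u_n=(g_{n+1}-p)/r_{n+1}$, with $u_n=0$ if $r_{n+1}=0$. Take the inner product of $u_n$ with

$$g_{n+1}-p=(1-\kappa_n)(y_n-p)+\kappa_n\big(\phi(g_n)-\phi(p)\big)+\kappa_nw .$$

Since $\|y_n-p\|\le r_n+k_n-\Delta_n$, we obtain

$$r_{n+1}\le(1-\sigma\kappa_n)r_n-(1-\kappa_n)\Delta_n+k_n+\kappa_n\langle w,u_n\rangle. \tag{2.3}$$

Fix $\varepsilon>0$ and let

$$K=\{n:\ r_{n+1}\ge r_n-\varepsilon\kappa_n\}.$$

This set is infinite, because $r_n\ge0$ and $\sum_n\kappa_n=\infty$. The distance decreases at every index outside $K$. So $r_m\le r_{n+1}$ when $n$ is the largest element of $K$ below $m$, and consequently

$$\limsup_{m\to\infty}r_m\le\ell:=\limsup_{n\in K}r_{n+1}.$$

For $n\in K$, insert $r_n\le r_{n+1}+\varepsilon\kappa_n$ into (2.3) and divide by $\kappa_n$:

$$\sigma r_{n+1}+(1-\kappa_n)\frac{\Delta_n}{\kappa_n}\le\varepsilon+\frac{k_n}{\kappa_n}+\langle w,u_n\rangle. \tag{2.4}$$

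The right side is bounded and both terms on the left are nonnegative. Thus $r_{n+1}$ and $\Delta_n/\kappa_n$ are bounded on $K$. So is $r_n\le r_{n+1}+\varepsilon$, and hence so are $a_n$, $y_n$ and $\phi(g_n)$.

Choose a subsequence of $K$ along which $r_{n+1}\to\ell$ and $g_{n+1}\rightharpoonup q$. Along it, $g_{n+1}-y_n=\kappa_n(\phi(g_n)-y_n)\to0$, so Lemma 2.2 gives $q\in\Pi$. Drop the term with $\Delta_n$ from (2.4), multiply by $r_{n+1}$, and pass to the limit. By (2.1),

$$\sigma\ell^2\le\varepsilon\ell+\langle w,q-p\rangle\le\varepsilon\ell .$$

Hence $\limsup_m r_m\le\ell\le\varepsilon/\sigma$. As $\varepsilon>0$ was arbitrary, $g_n\to p$. $\square$

**Remark 2.2.** Condition (1.1) was used only to show that $q\in\Pi$. This has two consequences.

(a) Under Assumption 2.1 and (i)–(iv) alone, $g_n\to p$ if and only if every weak cluster point of $\{g_n\}$ lies in $\Pi$.

(b) If $\mathcal F(S)=\Pi$, the first limit in (1.1) can be omitted. The second limit already gives $c_n-Sc_n\to0$ and $y_n-c_n\to0$ along $K$, and hence $Sq=q$. This is the situation in [7, Example 4.1], where $Sg=g/3$ and $\eta_n\to1/2$.

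## 3. Applications

The two applications in [7] follow by specializing $P_1$ and $P_2$. In this section $L$, $S$ and $\phi$ are as above, and the parameters satisfy (i)–(iv) and (1.1).

### 3.1. Split feasibility fixed point problem

Let $\mathcal Y_2\subset\mathcal Z_2$ be nonempty, closed and convex, and put $\Omega_1=\{g\in\mathcal F(S):Lg\in\mathcal Y_2\}$.

**Theorem 3.1.** *If $\Omega_1\ne\emptyset$ and (i)–(iv) and (1.1) hold, then Algorithm 1 with $J_i=P_{\mathcal Y_i}$ converges strongly to the fixed point of $P_{\Omega_1}\circ\phi$.*

*Proof.* The normal cone operator of $\mathcal Y_i$ is maximal monotone, with zero set $\mathcal Y_i$ and resolvent $P_{\mathcal Y_i}$ [17]. Take it as $P_i$ in Theorem 2.1. $\square$

### 3.2. Split minimization fixed point problem

Let $\psi_i:\mathcal Z_i\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, and put

$$\Omega_2=\{g\in\mathcal F(S):\ g\in\arg\min\psi_1,\ \ Lg\in\arg\min\psi_2\}.$$

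**Theorem 3.2.** *If $\Omega_2\ne\emptyset$ and (i)–(iv) and (1.1) hold, then Algorithm 1 with $J_i=\operatorname{prox}_{\chi_i\psi_i}$ converges strongly to the fixed point of $P_{\Omega_2}\circ\phi$.*

*Proof.* The subdifferential $\partial\psi_i$ is maximal monotone, with zero set $\arg\min\psi_i$ and resolvent $\operatorname{prox}_{\chi_i\psi_i}$ [17]. Take it as $P_i$ in Theorem 2.1. $\square$

## 4. Counterexamples

We now show that neither half of (1.1) can be dropped, or weakened to boundedness of the ratio. Scalar examples of the same kind, for a different algorithm, appear in [14, Proposition 4.7].

**Proposition 4.1.** *Let $\mathcal Z_1=\mathcal Z_2=\mathcal Y_1=\mathbb R$, $L=I$, $P_2=0$ and $\phi\equiv1$, and let (i)–(iv) hold. Suppose that either*

- *(a) $1-\theta_n=O(\kappa_n)$, $P_1=\chi_1^{-1}I$ and $S=I$; or*
- *(b) $\eta_n(1-\eta_n)=O(\kappa_n)$, $P_1=0$, $S=-I$, $\omega_n=\kappa_n$ and $\beta_n=1-\eta_n$.*

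*Then $\Pi=\{0\}$, but $\{g_n\}$ does not converge to $0$ for any choice of $g_0,g_1$.*

*Proof.* Clearly $\Pi=\{0\}$. Since $J_2=I$, we have $v_n=a_n$. In case (a), $b_n=a_n/2$ and

$$y_n=c_n=\Big(1-\frac{1-\theta_n}{2}\Big)a_n .$$

In case (b), $c_n=a_n$, $d_n=(1-2\eta_n)a_n$, and

$$y_n=(2\beta_n-1-2\beta_n\omega_n)d_n=\big(1-4\eta_n(1-\eta_n)-2\beta_n\kappa_n(1-2\eta_n)\big)a_n .$$

In both cases $y_n=(1+O(\kappa_n))a_n$, and $a_n=g_n+o(\kappa_n)$ by (iii). If $g_n\to0$, then $y_n=g_n+o(\kappa_n)$, and so

$$g_{n+1}-g_n=\kappa_n(1-y_n)+(y_n-g_n)=\kappa_n(1+o(1)).$$

Since $\sum_n\kappa_n=\infty$, this forces $g_n\to\infty$, a contradiction. $\square$

**Remark 4.1.** The sequences $\theta_n=n/(n+5)$ and $\kappa_n=1/(4n+3)$ used in [7, Example 4.1] satisfy $1-\theta_n\le20\kappa_n$. With the data in (a), they give a counterexample to [7, Theorem 2.1] as printed.

**Remark 4.2.** Suppose that (i)–(iv) hold and that both ratios in (1.1) have limits in $[0,\infty]$. By Theorem 2.1 and Proposition 4.1, condition (1.1) is then necessary and sufficient for Algorithm 1 to converge to $p$ for all data satisfying Assumption 2.1 and all $\omega_n,\beta_n\in(0,1)$.

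## 5. Conclusions and future directions

The convergence theorem of [7] is false for unrestricted weights and true, for a nonempty solution set, once (1.1) is added. Its proof reduces to inequality (2.4) on the indices at which the distance to the limit drops by at most $\varepsilon\kappa_n$. That argument uses the inner steps of the algorithm only through $\Delta_n\ge0$ and Lemma 2.2, so it applies to any inner iteration with these two properties. We have not determined the exact condition for convergence when the ratios in (1.1) oscillate, or when further assumptions are placed on $\omega_n$ and $\beta_n$.
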